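# Exact Open-Loop Equilibria and the Sharp Nash Error in Target-Based and Threshold-Based Ranking Quantilized Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a ranking quantilized game, each of $N$ agents controls the drift of a Brownian motion and is penalized according to its terminal position relative to the sample $\alpha$-quantile. Foguen Tchuendom, Firoozi and Breton proved that the mean-field strategies are $\mathcal O(N^{-1/2})$-Nash for a quadratic (target-based) penalty. They left the one-sided (threshold-based) penalty open.

We treat both penalties and, more generally, every nonzero convex penalty that is minimal at zero and has a Lipschitz, piecewise $C^1$ derivative. Initial states are i.i.d. and sub-Gaussian, strategies are open-loop, and the horizon is arbitrary. We show that the limiting game and every $N$-player game have exactly one equilibrium. The two equilibria are at distance of exact order $N^{-1/2}$, in the maximum over all agents, and the equilibrium cutoff obeys a central limit theorem.

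The Nash error of the mean-field strategies is $\kappa/N+o(1/N)$ with an explicit $\kappa>0$, and no decentralized strategies achieve a smaller constant. Conversely, every $\epsilon$-Nash equilibrium is within $\mathcal O(\epsilon+1/N)$ of the mean-field strategies in mean square.

## 1. Introduction

Mean-field games (MFGs) replace a game among many weakly coupled agents by a control problem for one agent together with a consistency condition [1, 2, 3]. This replacement is justified in two directions. The limiting strategies should be approximately optimal in the finite game, and the equilibria of the finite game should approach the limiting one.

Foguen Tchuendom, Firoozi and Breton [4] introduced a game in which a coordinator selects the agents that finish at or above the sample $\alpha$-quantile. For their target-based formulation with Gaussian initial states, they solve the limiting problem and prove an $\epsilon$-Nash property with $\epsilon=\mathcal O(N^{-1/2})$ [4, Theorems 3.1 and 3.3]. For their threshold-based formulation, they leave three questions open: well-posedness of the consistency condition, convergence of their fixed-point scheme, and the $\epsilon$-Nash property. They do not study exact equilibria of the finite game.

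The closest ranking models are those of Bayraktar, Cvitanić and Zhang [5, 6, 7], where rewards depend on rank. We borrow their use of the Cole–Hopf transformation. Quantile cutoffs also appear in games with volatility control [8] and in cooperative stopping problems [9].

For other interactions, Huang and Yang [10] obtained $\mathcal O(1/N)$-Nash equilibria in linear-quadratic games, and Djete and Touzi [11] control the Nash error uniformly in the initial states. Lacker [12] characterized the limits of approximate open-loop equilibria qualitatively. Convergence rates and fluctuations for exact equilibria are known under a smooth master equation [13, 14], and rates are also known under monotonicity conditions [15]. These hypotheses are not available here: the quantile is not Lipschitz for the 2-Wasserstein distance, and the Euclidean monotonicity constant of the game tends to $-\infty$ with $N$ (Section 2.3).

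We use order properties of the quantile instead. The approach is related to dominant-diagonal arguments for static games [16] and to submodular MFGs [17]. Its main step is an operator identity that turns the equilibrium conditions into a contraction for the maximum over agents, with a factor independent of $N$.

Under Assumption 2.1, which covers both formulations of [4], our contributions are the following.

- The limiting game has a unique equilibrium, and the fixed-point scheme of [4], with exact steps, converges geometrically (Theorem 3.2).
- Every $N$-player game has a unique open-loop Nash equilibrium. It converges at the exact rate $N^{-1/2}$, for all agents simultaneously. Its cutoff is asymptotically normal, with a variance strictly larger than under the mean-field strategies (Theorems 4.1 and 4.2).
- For every strategy profile, the Nash error and the squared distance to the mean-field profile are comparable up to $\mathcal O(1/N)$ (Theorem 5.1). This improves the rate in [4] and provides a converse.
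- The Nash error of the mean-field profile is $\kappa/N+o(1/N)$, which is asymptotically the least error among all decentralized profiles (Theorem 5.2).

Section 2 presents the model and Section 3 solves its limit. Sections 4 and 5 treat exact and approximate equilibria. Section 6 returns to the venture investment setting of [4], and Section 7 concludes.

## 2. Ranking Quantilized Mean-Field Games

### 2.1. $N$-Player Game Model

Fix $T,\sigma>0$, $\alpha\in(0,1)$ and $N\ge2$. Let $w^1,\dots,w^N$ be independent Wiener processes, independent of the i.i.d. initial states $\xi^1,\dots,\xi^N$. Let $\mathcal F^{[N]}$ be the augmented filtration generated by all of them, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t^{[N]}]$. The admissible set $\mathcal U^{[N]}$ is the Hilbert space of progressively measurable processes with $\|u\|^2:=\mathbb E\int_0^Tu_t^2dt<\infty$. The $L^m$ norm of a random variable is denoted by $\|\cdot\|_m$.

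For a profile $u=(u^1,\dots,u^N)$, the state and cost of agent $i$ are
$$
dx_t^i=u_t^i\,dt+\sigma\,dw_t^i,\quad x_0^i=\xi^i,\qquad
J_i(u)=\tfrac12\|u^i\|^2+\mathbb E\,g\big(x_T^i-q_N(x_T)\big).\tag{2.1}
$$
Here $q_N(x)$ is the $k$-th smallest coordinate of $x\in\mathbb R^N$, with $k=\lceil\alpha N\rceil$. The map $q_N$ is nondecreasing and commutes with adding a constant to all coordinates. Hence
$$
|q_N(x)-q_N(x')|\le\max_i|x^i-x'^i|.\tag{2.2}
$$

The model of [4] has drift $\gamma_t+bu_t$ and running cost $\frac r2u_t^2$. It reduces to (2.1) if we subtract $\int_0^t\gamma$ from every state, take $bu$ as the control, and multiply the costs by $b^2/r$.

The *Nash error* of a profile is
$$
\epsilon(u)=\max_i\epsilon_i(u),\qquad \epsilon_i(u)=J_i(u)-\inf_{\eta\in\mathcal U^{[N]}}J_i(\eta,u^{-i}).
$$
A profile is an $\epsilon$-Nash equilibrium if $\epsilon(u)\le\epsilon$, and a Nash equilibrium if $\epsilon(u)=0$. These are the open-loop notions of [4]. A profile is *decentralized* if each $u^i$ is adapted to the filtration of $(\xi^i,w^i)$. Deviations may always use full information.

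### 2.2. Limiting Model

Given a cutoff $q\in\mathbb R$, a representative agent minimizes
$$
J^q(u)=\tfrac12\|u\|^2+\mathbb E\,g(x_T-q),\qquad dx_t=u_tdt+\sigma dw_t,\quad x_0=\xi .
$$
An MFG equilibrium is a pair $(\bar q,\bar u)$ such that $\bar u$ minimizes $J^{\bar q}$ and its state $\bar x$ satisfies
$$
\bar q=Q(\alpha,\mathcal L(\bar x_T)),\tag{2.3}
$$
where $Q(\alpha,\cdot)$ is the $\alpha$-quantile. In [4] the consistency condition is imposed at all times. Only the terminal quantile enters the cost, so the conditions at $t<T$ simply define the rest of the quantile path.

### 2.3. Terminal Cost

The following assumption is in force throughout.

**Assumption 2.1.** The function $g\not\equiv0$ is convex and $C^1$, with $g(0)=g'(0)=0$. Its derivative $h=g'$ is $\Lambda$-Lipschitz, and is $C^1$ outside a finite set. Moreover, $\mathbb Ee^{c\xi^2}<\infty$ for some $c>0$.

We set $h'=0$ on the exceptional set. With $\Lambda=b^2\lambda/r$, the two formulations of [4] are
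$$
g(y)=\tfrac\Lambda2y^2\quad\text{(target-based)},\qquad g(y)=\tfrac\Lambda2y^2\mathbf 1_{\{y<0\}}\quad\text{(threshold-based)}.
$$
In the first case, the Jacobian of $x\mapsto(h(x^i-q_N(x)))_i$ is $\Lambda(\mathrm{Id}-\mathbf 1e_j^\top)$, where $j$ is the agent at the cutoff. Its symmetric part has the eigenvalue $\Lambda(1-\sqrt N)/2$. This is the loss of monotonicity mentioned in the introduction.

Constants $c,C>0$ depend only on $T,\sigma,\alpha,g$ and the law of $\xi$, unless a sequence of profiles has been fixed. We also set
$$
a_t=\frac1{1+\Lambda(T-t)},\qquad \rho=1-a_0=\frac{\Lambda T}{1+\Lambda T}<1 .
$$

**Lemma 2.2.** *For a profile $u$, let $R_t^i=u_t^i+\mathbb E_t\,h(x_T^i-q_N(x_T))$. Then*
$$
\frac{\|R^i\|^2}{2(1+\Lambda T)}\le\epsilon_i(u)\le\frac{\|R^i\|^2}2 .
$$

*Proof.* Let $L\le U$ be the $(k-1)$-th and $k$-th smallest terminal states of the other agents, with $L=-\infty$ if $k=1$ and $U=\infty$ if $k=N$. If agent $i$ ends at $x$, the cutoff is the median $\operatorname{med}(L,x,U)$. Its penalty is therefore $g(x-L)$ for $x\le L$, zero on $[L,U]$, and $g(x-U)$ for $x\ge U$.

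Since $g(0)=h(0)=0$, this function is $C^1$. Its derivative $h(x-\operatorname{med}(L,x,U))$ is nondecreasing and $\Lambda$-Lipschitz. Thus, for $\eta\in\mathcal U^{[N]}$,
$$
\langle R^i,\eta\rangle+\tfrac12\|\eta\|^2\le J_i(u^i+\eta,u^{-i})-J_i(u)\le\langle R^i,\eta\rangle+\tfrac{1+\Lambda T}2\|\eta\|^2 .
$$
Minimizing over $\eta$ gives the claim. ∎

## 3. Solution of the Limiting Model

### 3.1. Existence and Uniqueness

Let $\varphi_\tau$ be the density of $\mathcal N(0,\sigma^2\tau)$. For $t<T$, define
$$
\psi(t,y)=\int\varphi_{T-t}(z-y)e^{-g(z)/\sigma^2}dz,\qquad
\mu_{t,y}(dz)=\frac{\varphi_{T-t}(z-y)e^{-g(z)/\sigma^2}}{\psi(t,y)}\,dz,
$$
$$
V=-\sigma^2\log\psi,\qquad \Pi(t,y)=\mu_{t,y}((-\infty,0]),\qquad \ell=-\partial_y\Pi .
$$
We set $\psi(T,\cdot)=e^{-g/\sigma^2}$, so that $V(T,\cdot)=g$. For $t<T$, both $\psi$ and $\psi\Pi$ are smooth solutions of the backward heat equation. Hence $\partial_tV+\frac{\sigma^2}2V_{yy}=\frac12V_y^2$. With $\mathcal G=\partial_t+\frac{\sigma^2}2\partial_{yy}-V_y\partial_y$, differentiation gives
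$$
\mathcal GV_y=0,\qquad\mathcal GV_{yy}=V_{yy}^2,\qquad\mathcal G\Pi=0,\qquad\mathcal G\ell=V_{yy}\ell .\tag{3.1}
$$

We use a standard fact about a probability density $e^{-W}$ on $\mathbb R$ with $W'$ Lipschitz and $0<A\le W''\le B$ a.e. Its variance lies in $[1/B,1/A]$, by the Cramér–Rao and Brascamp–Lieb [18] inequalities. It is also bounded by $\sqrt{B/2\pi}$, as one sees by expanding $W$ at its minimum.

**Lemma 3.1.** *For $t<T$,*
$$
0\le V_{yy}\le\Lambda a_t,\qquad 0<\ell\le\frac1{2\sigma\sqrt{T-t}} .\tag{3.2}
$$
*As $(t,y)\to(T,y_0)$, we have $V\to g(y_0)$ and $V_y\to h(y_0)$. For all but finitely many $y_0$, also $V_{yy}\to h'(y_0)$ and $\Pi\to\mathbf 1_{\{y_0\le0\}}$.*

*Proof.* Put $\tau=T-t$ and let $Z$ have law $\mu_{t,y}$. Differentiating either factor of the convolution gives $V_y=\mathbb Eh(Z)$ and
$$
V_{yy}=\mathbb Eh'(Z)-\frac{\operatorname{Var}h(Z)}{\sigma^2}=\frac1\tau-\frac{\operatorname{Var}Z}{\sigma^2\tau^2},\qquad
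\ell=-\frac{\operatorname{Cov}(\mathbf 1_{\{Z\le0\}},Z)}{\sigma^2\tau}.
$$
The fact above yields $\sigma^2\tau a_t\le\operatorname{Var}Z\le\sigma^2\tau$. The covariance is strictly negative, with modulus at most $\frac12\sqrt{\operatorname{Var}Z}$. This proves (3.2).

Substituting $z=y+\sigma\sqrt\tau z'$ and using dominated convergence, we find that $\psi$ is continuous up to $T$ and that $\mu_{t,y}\to\delta_{y_0}$ with all moments. The limits follow. ∎

In particular, $V_y$ is continuous on $[0,T]\times\mathbb R$ and Lipschitz in $y$. The equation $dy_t=-V_y(t,y_t)dt+\sigma dw_t$ thus has a unique strong solution. It is the Doob transform of Brownian motion by the bounded function $\psi$, so its transition density from $(t,y)$ to $(t',z)$ is
$$
\varphi_{t'-t}(z-y)\,\psi(t',z)/\psi(t,y).\tag{3.3}
$$

**Theorem 3.2.** *Under Assumption 2.1, there is exactly one MFG equilibrium. Its cutoff $\bar q$ is the unique solution of*
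$$
\mathbb E\,\Pi(0,\xi-\bar q)=\alpha,\tag{3.4}
$$
*and $\bar u_t=-V_y(t,\bar x_t-\bar q)$. If $x^q$ denotes the optimal state for the cutoff $q$, the iteration $q^{(n+1)}=Q(\alpha,\mathcal L(x_T^{q^{(n)}}))$ satisfies $|q^{(n)}-\bar q|\le\rho^n|q^{(0)}-\bar q|$ for every starting point.*

*Proof.* *(i) Stochastic control problem.* Apply Itô's formula to $V(t,x_t-q)$ and let $t\uparrow T$. Since $V_y$ has linear growth, every square-integrable control satisfies
$$
J^q(u)=\mathbb EV(0,\xi-q)+\tfrac12\mathbb E\int_0^T\big|u_t+V_y(t,x_t-q)\big|^2dt .\tag{3.5}
$$
This holds in any filtration in which $w$ is a Wiener process. The unique optimal control is therefore the feedback $-V_y(t,x_t-q)$.

*(ii) Consistency condition.* Let $q'>q$ and $f_t=(x_t^q-q)-(x_t^{q'}-q')$. By (3.2), $\dot f_t=-\chi_tf_t$ with $0\le\chi_t\le\Lambda a_t$, and $f_0=q'-q$. Since $\exp(-\int_0^T\Lambda a_tdt)=a_0$, we get $a_0f_0\le f_T\le f_0$. Equivalently,
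$$
0\le x_T^{q'}-x_T^q\le\rho\,(q'-q)\quad\text{a.s.}
$$
So $q\mapsto Q(\alpha,\mathcal L(x_T^q))$ is a $\rho$-contraction of $\mathbb R$, and Banach's theorem applies. By (3.3), $x_T^q$ has a positive density and $\mathbb P(x_T^q\le q)=\mathbb E\Pi(0,\xi-q)$. Thus (2.3) is equivalent to (3.4). ∎

### 3.2. The Equilibrium State and Its Sample Quantiles

Write $\bar y_t=\bar x_t-\bar q$, and let $p$ be the density of $\bar x_T$ at $\bar q$. For $t<T$, set
$$
P_t=V_{yy}(t,\bar y_t),\qquad v(t)=\operatorname{Var}\Pi(t,\bar y_t),\qquad s(t)=\mathbb E\,\ell(t,\bar y_t),
$$
and let $P_T=h'(\bar y_T)$. Note that $\Pi(t,\bar y_t)$ is the conditional probability of finishing below the cutoff.

**Lemma 3.3.**

*(a) The variable $\bar x_T$ is sub-Gaussian and has a continuous positive density.*

*(b) For $t<T$, $P_t=\mathbb E_t\big[e^{-\int_t^TP}P_T\big]>0$.*

*(c) We have $\mathbf 1_{\{\bar y_T\le0\}}=\Pi(0,\bar y_0)-\sigma\int_0^T\ell(t,\bar y_t)dw_t$. Hence $v'(t)=\sigma^2\mathbb E[\ell(t,\bar y_t)^2]>0$ and $v(T-)=\alpha(1-\alpha)$.*

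*(d) We have $s(0)>0$, $s'(t)=\mathbb E[\ell(t,\bar y_t)P_t]>0$ and $s(T-)=p$.*

*Proof.* (a) Gronwall's lemma gives $|\bar x_T|\le C(1+|\xi|+\sup_t|w_t|)$. The transition density (3.3) from time $0$ to time $t$ is bounded by $\sqrt{(1/t+\Lambda)/(2\pi\sigma^2)}$. By dominated convergence, the density $p_t(y)$ of $\bar y_t$ is positive, bounded and jointly continuous on $[T/2,T]\times\mathbb R$.

(b), (c) By (3.1), the processes $e^{-\int_0^tP}P_t$ and $\Pi(t,\bar y_t)$ are bounded martingales on $[0,T)$. Lemma 3.1 identifies their limits at $T$. Positivity in (b) holds because (3.3) is positive and $h'>0$ on a set of positive measure.

(d) The formula for $s'$ follows from (3.1) and (3.2). For every $\delta>0$, we have $\int\ell(t,y)dy\le1$ and $\int_{-\delta}^\delta\ell(t,y)dy=\Pi(t,-\delta)-\Pi(t,\delta)\to1$ as $t\uparrow T$. Hence $s(t)=\int\ell(t,y)p_t(y)dy\to p$. ∎

From now on $\bar u=(\bar u^1,\dots,\bar u^N)$ denotes the *mean-field profile*, and $\bar x^i,\bar y^i,P^i$ are the copies of the above processes driven by $(\xi^i,w^i)$. Since $\mathcal GV_y=0$,
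$$
\bar u_t^i=-\mathbb E_t\,h(\bar y_T^i).\tag{3.6}
$$
For an arbitrary profile $u$, define
$$
\theta_t^i=u_t^i+V_y(t,x_t^i-\bar q),\qquad d(u)=\max_i\|u^i-\bar u^i\|^2 .
$$
By (3.2), $\|\theta^i\|\le(1+\Lambda T)\|u^i-\bar u^i\|$.

The next lemma uses three published facts, in which $\operatorname{Ent}$ denotes relative entropy.

- **Föllmer's bound** [19, Proposition 1]. If $w$ is a multidimensional Wiener process and $\eta$ is progressive, then $\operatorname{Ent}(\mathcal L(w+\int_0^\cdot\eta)\mid\mathcal L(w))\le\frac12\mathbb E\int_0^T|\eta_t|^2dt$.
- **The Donsker–Varadhan inequality.** For $f\ge0$, $\int f\,d\mu\le\operatorname{Ent}(\mu\mid\mu')+\log\int e^fd\mu'$.
- **The Bahadur–Ghosh representation** [20]. Take $n$ i.i.d. variables with distribution function $F$ and empirical distribution function $F_n$, where $F(\bar q)=\alpha$ and $F'(\bar q)=p>0$. An order statistic of rank $\alpha n+\mathcal O(1)$ equals $\bar q+(\alpha-F_n(\bar q))/p+o_{\mathbb P}(n^{-1/2})$.

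**Lemma 3.4.**

*(a) For all $z>0$ and all $N$, $\mathbb P(|q_N(\bar x_T)-\bar q|>z)\le2e^{-cNz^2}$.*

*(b) Every profile satisfies $\operatorname{Ent}(\mathcal L(x_T)\mid\mathcal L(\bar x_T))\le CNd(u)$ and $\operatorname{Ent}(\mathcal L(x^i_T)\mid\mathcal L(\bar x^i_T))\le Cd(u)$.*

*(c) Every profile satisfies $\|q_N(x_T)-\bar q\|_2^2\le C(d(u)+1/N)$.*

*(d) Along any sequence of profiles with $d(u)=\mathcal O(1/N)$,*
$$
q_N(x_T)-\bar q=\frac1{Np}\sum_{i=1}^N\big(\alpha-\mathbf 1_{\{x_T^i\le\bar q\}}\big)+o_{\mathbb P}(N^{-1/2}).
$$
*The same holds with $q_N(x_T)$ replaced by the $(k-1)$-th or the $k$-th smallest of $x_T^2,\dots,x_T^N$.*

*Proof.* (a) On this event, at least $\min(\alpha,1-\alpha)N$ of the states are farther than $z$ from $\bar q$. Its probability is thus at most $2^N\mathbb P(|\bar y_T|>z)^{\min(\alpha,1-\alpha)N}$. By sub-Gaussianity, this proves the claim for $z\ge z_0$, with $z_0$ independent of $N$. For $z\le z_0$, Lemma 3.3(a) gives $|\mathbb P(\bar y_T\le\pm z)-\alpha|\ge cz$, and Hoeffding's inequality applies.

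(b) We have $dx^i_t=-V_y(t,x_t^i-\bar q)dt+\theta_t^idt+\sigma dw_t^i$. So $x^i$ is obtained from $(\xi^i,w^i+\sigma^{-1}\int_0^\cdot\theta^i)$ by the same continuous map that produces $\bar x^i$ from $(\xi^i,w^i)$. Apply Föllmer's bound conditionally on the initial states, and recall that measurable maps do not increase relative entropy.

(c) By (a), $\mathbb E\exp\big(\frac c2N(q_N(\bar x_T)-\bar q)^2\big)\le3$. Now use (b) and the Donsker–Varadhan inequality.

(d) For a Borel set $E\subset\mathbb R^N$, the same inequality with $f$ a multiple of $\mathbf 1_E$ gives
$$
\mathbb P(x_T\in E)\le\frac{CNd(u)+\log2}{\log\big(1/\mathbb P(\bar x_T\in E)\big)}.
$$
The numerator is bounded. Hence any sequence of sets with vanishing probability for $\bar x_T$ has vanishing probability for $x_T$. The Bahadur–Ghosh representation therefore transfers from $\bar x_T$ to $x_T$. Omitting agent 1 changes the normalized sum by $\mathcal O(1/N)$. ∎

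## 4. Nash Equilibrium of the $N$-Player Game

### 4.1. Existence, Uniqueness and Convergence

Consider the two order-preserving operators on random variables
$$
IY=\int_0^T\mathbb E_tY\,dt,\qquad KY=\int_0^T\Lambda a_t^2\,\mathbb E_tY\,dt .
$$
Since $\int_t^T\Lambda a^2=1-a_t$, the norm of $K$ on every $L^m$ is at most $\rho$. From $\mathbb E_t\mathbb E_{t'}=\mathbb E_{t\wedge t'}$ we get
$$
KI=IK=\int_0^T\big[\Lambda a_t^2(T-t)+1-a_t\big]\mathbb E_t\,dt .
$$
As $a_t^2(1+\Lambda(T-t))=a_t$, it follows that $K+\Lambda KI=\Lambda I$. Thus
$$
(1-K)I=\frac K\Lambda,\qquad (1-K)^{-1}=1+\Lambda I .\tag{4.1}
$$

**Theorem 4.1.** *Under Assumption 2.1, for every $N\ge2$ the game (2.1) has exactly one open-loop Nash equilibrium $\hat u$. For every $m\in[2,\infty)$, its state $\hat x$ satisfies*
$$
\Big\|\max_i|\hat x_T^i-\bar x_T^i|\Big\|_m\le\Lambda T\,\|q_N(\bar x_T)-\bar q\|_m,\tag{4.2}
$$
$$
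\Big\|\max_i\sup_{t\le T}\big(|\hat x_t^i-\bar x_t^i|+|\hat u_t^i-\bar u_t^i|\big)\Big\|_m\le\frac{C_m}{\sqrt N}.\tag{4.3}
$$

*Proof.* *(i) Reduction to a fixed point.* For $A\in L^2(\mathcal F_T^{[N]};\mathbb R^N)$, put
$$
X^i(A)=\xi^i+\sigma w_T^i+A^i,\qquad H^i(A)=h\big(X^i(A)-q_N(X(A))\big).
$$
By Lemma 2.2, a profile is a Nash equilibrium if and only if $u_t^i=-\mathbb E_tH^i(A)$ for all $i$, where $A^i=\int_0^Tu_t^idt$. Equilibria are therefore in bijection with the solutions of $A^i+IH^i(A)=0$. By (4.1), this system is equivalent to
$$
A^i=K\big(A^i-H^i(A)/\Lambda\big),\qquad i=1,\dots,N.\tag{4.4}
$$

*(ii) Contraction.* The function $h$ is nondecreasing and $\Lambda$-Lipschitz. So for real numbers $x,x',q,q'$ there is $\chi\in[0,1]$ with
$$
x-x'-\frac{h(x-q)-h(x'-q')}\Lambda=(1-\chi)(x-x')+\chi\,(q-q').\tag{4.5}
$$
By (2.2), the map $A\mapsto(A^i-H^i(A)/\Lambda)_i$ is then nonexpansive for the maximum norm, for each outcome. Also $\max_i|KY^i|\le K\max_i|Y^i|$. The right side of (4.4) is thus a $\rho$-contraction for the complete norm $\|\max_i|A^i|\|_2$. This proves existence and uniqueness.

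*(iii) Comparison with the mean-field profile.* Let $u$ be any profile, $\delta^i=x_T^i-\bar x_T^i$ and $D=q_N(x_T)-\bar q$. By the definition of $R^i$ and (3.6),
$$
u_t^i-\bar u_t^i=R_t^i-\mathbb E_t\big[h(\bar y_T^i+\delta^i-D)-h(\bar y_T^i)\big].\tag{4.6}
$$
Integrate in time, apply $1-K$, and use (4.1) and (4.5). For some random $\chi^i\in[0,1]$, we obtain
$$
\delta^i=K\big[(1-\chi^i)\delta^i+\chi^iD\big]+(1-K)\int_0^TR_t^i\,dt .\tag{4.7}
$$

Now take $u=\hat u$, so that $R^i=0$. Put $M=\max_i|\delta^i|$ and $\bar D=q_N(\bar x_T)-\bar q$. By (2.2), $|D|\le M+|\bar D|$, and so (4.7) gives $(1-K)M\le K|\bar D|$. Applying the order-preserving operator $1+\Lambda I$ yields $M\le\Lambda I|\bar D|$. This proves (4.2).

Finally, (4.6) gives $\max_i|\hat u_t^i-\bar u_t^i|\le\Lambda\mathbb E_t[2M+|\bar D|]$. Doob's inequality and Lemma 3.4(a) yield (4.3). ∎

Steps (i) and (ii) use neither independence nor symmetry. Existence and uniqueness therefore persist with correlated noises and with agent-dependent volatilities, penalties and quantile levels, provided each penalty satisfies Assumption 2.1.

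### 4.2. Fluctuations of the Cutoff

By Lemma 3.4(a) and (d), the mean-field profile satisfies $N\|q_N(\bar x_T)-\bar q\|_2^2\to\Sigma_0^2$, where $\Sigma_0^2=\alpha(1-\alpha)/p^2$. The exact equilibrium behaves differently at this scale.

**Theorem 4.2.** *Under Assumption 2.1, $\sqrt N(q_N(\hat x_T)-\bar q)$ converges in law, with its first two moments, to $\mathcal N(0,\Sigma^2)$, where*
$$
\Sigma^2=\frac{v(0)}{s(0)^2}+\int_0^T\frac{v'(t)}{s(t)^2}\,dt,\qquad \Sigma_0<\Sigma\le(1+\Lambda T)\Sigma_0 .
$$
*In particular, the rate in (4.3) cannot be improved.*

*Proof.* Let $D=q_N(\hat x_T)-\bar q$. By (4.2) and Lemma 3.4(a), $\|D\|_4=\mathcal O(N^{-1/2})$. Let $\theta^i$ correspond to $\hat u$, and write
$$
\hat y^i=\hat x^i-\bar q,\qquad \hat P_t^i=V_{yy}(t,\hat y_t^i),\qquad\hat\ell_t^i=\ell(t,\hat y_t^i),\qquad\ell_t^i=\ell(t,\bar y_t^i).
$$

*(i) Response of one agent.* The process $\hat u^i$ is a martingale. By (3.1), $dV_y(t,\hat y_t^i)=\hat P_t^i\theta_t^idt+\sigma\hat P_t^idw_t^i$. Hence $e^{-\int_0^t\hat P^i}\theta_t^i$ is a square-integrable martingale. Since $\theta_T^i=h(\hat y_T^i)-h(\hat y_T^i-D)$,
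$$
\theta_t^i=\mathbb E_t\big[e^{-\int_t^T\hat P^i}G^iD\big],\qquad G^i=\int_0^1h'(\hat y_T^i-zD)\,dz\in[0,\Lambda].\tag{4.8}
$$

*(ii) Response of the population.* By Lemma 3.4(b), $\hat y_T^i$ has no atoms. Apply Itô's formula to $\Pi(t,\bar y^i_t)-\Pi(t,\hat y_t^i)$ and let $t\uparrow T$. This gives
$$
\mathbf 1_{\{\bar y_T^i\le0\}}-\mathbf 1_{\{\hat y_T^i\le0\}}=\int_0^T\hat\ell_t^i\theta_t^i\,dt+\mathcal M_T^i,\qquad \mathcal M_t^i=\sigma\int_0^t(\hat\ell^i-\ell^i)\,dw^i .\tag{4.9}
$$
By (3.2) and (4.8), $\|\int_0^T\hat\ell^i_t|\theta^i_t|dt\|_2\le C\|D\|_2$. As $\Pi$ is bounded, the martingales $\mathcal M^i$ are bounded in $L^2$. They are also mutually orthogonal.

The left side of (4.9) vanishes unless $|\bar y_T^i|\le|\hat x_T^i-\bar x_T^i|$, so it tends to zero in $L^2$, uniformly in $i$. Thus $\max_i\|\mathcal M_T^i\|_2\to0$, and orthogonality gives $\|\frac1N\sum_i\mathcal M_T^i\|_2=o(N^{-1/2})$.

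Next, by (4.8),
$$
\frac1N\sum_i\hat\ell_t^i\theta_t^i=\mathbb E_t[\Gamma_t^ND],\qquad \Gamma_t^N=\frac1N\sum_i\hat\ell_t^i\,e^{-\int_t^T\hat P^i}G^i .
$$
Fix $t<T$. The summands are bounded by $\Lambda/(2\sigma\sqrt{T-t})$. By (4.3) and the a.s. continuity of $h'$ at $\bar y_T^i$, the $i$-th summand differs from $\ell_t^ie^{-\int_t^TP^i}P_T^i$ by a term that tends to zero in probability, uniformly in $i$. The latter variables are i.i.d., with mean $s'(t)$ by Lemma 3.3(b) and (d). The law of large numbers and dominated convergence give $\int_0^T\|\Gamma_t^N-s'(t)\|_4\,dt\to0$.

*(iii) Linearized consistency condition.* Lemma 3.4(d) applies to $\hat u$ by (4.3). Combining it with the average of (4.9), we find
$$
\mathcal AD:=pD-\int_0^Ts'(t)\,\mathbb E_tD\,dt=\frac1N\sum_i\big(\alpha-\mathbf 1_{\{\bar y_T^i\le0\}}\big)+o_{\mathbb P}(N^{-1/2}).
$$
Both $\mathcal AD$ and the average on the right are $\mathcal O(N^{-1/2})$ in $L^4$. The remainder is therefore $o(N^{-1/2})$ in $L^2$.

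Since $s'>0$ and $\int_0^Ts'=p-s(0)$, the operator $\mathcal A$ has an inverse on $L^2$ of norm at most $1/s(0)$. It multiplies $\mathcal F_0^{[N]}$-measurable variables by $s(0)$, and it maps $\int_0^T\eta_tdw_t^i$ to $\int_0^Ts(t)\eta_tdw_t^i$. By Lemma 3.3(c),
$$
\Big\|D-\frac1N\sum_i\zeta^i\Big\|_2=o(N^{-1/2}),\qquad
\zeta^i=\frac{\alpha-\Pi(0,\bar y_0^i)}{s(0)}+\sigma\int_0^T\frac{\ell_t^i}{s(t)}\,dw_t^i .
$$
The $\zeta^i$ are i.i.d., centered by (3.4), and have variance $\Sigma^2$. The classical central limit theorem gives the convergence.

The inequality $\Sigma>\Sigma_0$ follows from $s(t)<p$ and Lemma 3.3(c). The upper bound follows from (2.2) and (4.2). Finally, (2.2) gives
$$
\liminf_N\sqrt N\,\Big\|\max_i|\hat x_T^i-\bar x_T^i|\Big\|_2\ge\Sigma-\Sigma_0>0 .\qquad∎
$$

## 5. $\epsilon$-Nash Property

### 5.1. Characterization of All Approximate Equilibria

For an approximate equilibrium, each residual $R^i$ is small only in mean square. Taking the maximum over agents in (4.7) could therefore lose a factor $\sqrt N$. We avoid this by splitting the displacement of each agent into a common part, controlled by the contraction, and an individual part, controlled by entropy.

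**Theorem 5.1.** *Under Assumption 2.1, there is a constant $C$ such that, for every $N\ge2$ and every profile $u$,*
$$
\epsilon(u)\le C\Big(d(u)+\frac1N\Big),\qquad
d(u)+\|q_N(x_T)-\bar q\|_2^2\le C\Big(\epsilon(u)+\frac1N\Big).
$$
*In particular, the mean-field profile is a $C/N$-Nash equilibrium.*

*Proof.* We keep the notation $\delta^i,D$ of (4.6). That identity gives
$$
\|R^i-(u^i-\bar u^i)\|\le\Lambda\sqrt T\,(\|\delta^i\|_2+\|D\|_2).\tag{5.1}
$$
Since $\|\delta^i\|_2^2\le Td(u)$, the first inequality follows from Lemmas 2.2 and 3.4(c). We turn to the second.

*(i) Individual part.* Put $W^i=\int_0^T|R_t^i|dt$. By (4.7),
$$
|\delta^i|\le K(|\delta^i|\vee|D|)+(1+K)W^i .\tag{5.2}
$$
Let $B^i=(1-K)^{-1}(1+K)W^i$. By (4.1),
$$
B^i=(1+2\Lambda I)W^i=\int_0^T\beta_t^i\,dt,\qquad \beta_t^i=|R_t^i|+2\Lambda\,\mathbb E_tW^i\ge0 .
$$
The process $\beta^i$ is admissible, and Lemma 2.2 gives $\|\beta^i\|\le(1+2\Lambda T)\|R^i\|\le C\sqrt{\epsilon(u)}$. The profiles $\bar u\pm\beta$ have terminal states $\bar x_T\pm B$. Hence, by Lemma 3.4(c),
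$$
Z:=\max_\pm\big|q_N(\bar x_T\pm B)-\bar q\big|\quad\text{satisfies}\quad\|Z\|_2^2\le C(\epsilon(u)+1/N).\tag{5.3}
$$

*(ii) Common part.* By Banach's theorem, the equation $S=K(S\vee|D|)$ has a unique solution in $L^2$, and $S\ge0$. We claim that
$$
|\delta^i|\le S+B^i\quad\text{for all }i.\tag{5.4}
$$
Let $Y=(|\delta^i|-S-B^i)^+$. Then $|\delta^i|\vee|D|\le(S\vee|D|)+B^i+Y$, and (5.2) gives
$$
|\delta^i|\le S+KB^i+KY+(1+K)W^i=S+B^i+KY .
$$
So $0\le Y\le KY$. Since $K$ has norm less than one, $Y=0$.

*(iii) Closing the estimate.* The shift $S$ is the same for all agents. By (5.4) and the monotonicity of $q_N$,
$$
q_N(\bar x_T-B)-S\le q_N(x_T)\le q_N(\bar x_T+B)+S .
$$
Hence $|D|\le S+Z$ and $S\le K(S+Z)$. It follows that
$$
\|S\|_2\le\frac\rho{1-\rho}\|Z\|_2=\Lambda T\|Z\|_2 .
$$
With (5.3) and (5.4), this bounds $\|D\|_2^2$ and $\|\delta^i\|_2^2$ by $C(\epsilon(u)+1/N)$. The bound on $d(u)$ now follows from (5.1) and Lemma 2.2. ∎

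### 5.2. Exact Nash Error

**Theorem 5.2.** *Under Assumption 2.1,*
$$
\lim_{N\to\infty}N\epsilon(\bar u)=\lim_{N\to\infty}N\inf_{u\ \mathrm{decentralized}}\epsilon(u)=\kappa,\qquad
\kappa=\frac1{2p^2}\int_0^T\mathbb E[P_t^2]\,v(t)\,dt\in(0,\infty).
$$
*The infimum includes asymmetric profiles and profiles that depend on $N$.*

*Proof.* Lemma 3.3 and (3.2) give $0<\kappa<\infty$. Fix a sequence of decentralized profiles with $d(u)=\mathcal O(1/N)$. Write $P=P^1$ and
$$
\Delta=\frac1{Np}\sum_{j\ge2}\big(\alpha-\mathbf 1_{\{x_T^j\le\bar q\}}\big),\qquad \Delta_t=\mathbb E_t\Delta .
$$
We will prove that
$$
N\epsilon_1(u)=\kappa+\tfrac N2\big\|\theta^1-\mathbb E[\Delta]\,P\big\|^2+o(1).\tag{5.5}
$$
This implies the theorem. For $u=\bar u$, we have $\theta^1=0$ and $\mathbb E\Delta=0$, and all the $\epsilon_i$ are equal, which gives the first limit. For the second, take decentralized profiles whose error is within $N^{-2}$ of the infimum. They satisfy $d(u)=\mathcal O(1/N)$ by Theorem 5.1, so (5.5) gives the matching lower bound.

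*(i) The cutoff faced by agent 1.* Let $L,U$ be as in the proof of Lemma 2.2 with $i=1$. They are finite for large $N$. Put $\Delta^*=|L-\bar q|\vee|U-\bar q|$. By Lemma 3.4(d),
$$
\sup_x\big|\operatorname{med}(L,x,U)-\bar q-\Delta\big|=o_{\mathbb P}(N^{-1/2}).\tag{5.6}
$$
We claim that
$$
\|\Delta\|_4+\|\Delta^*\|_4=\mathcal O(N^{-1/2}).\tag{5.7}
$$
The variables $x_T^j$ are independent, with uniformly bounded second moments. By Lemma 3.4(b) and Pinsker's inequality, their distribution functions are uniformly within $C/\sqrt N$ of that of $\bar x_T^1$. Hoeffding's inequality then gives the bound for $\Delta$. For any fixed $z_0$, it also gives
$$
\mathbb P(\Delta^*>z)\le2e^{-cNz^2}\quad\text{for}\quad C/\sqrt N\le z\le z_0,
$$
with constants depending on $z_0$.

For larger $z$, put $\alpha'=\frac12\min(\alpha,1-\alpha)$. When $N$ is large, $\Delta^*>z$ forces at least $\alpha'N$ states to be farther than $z$ from $\bar q$. By Chebyshev's inequality and independence,
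$$
\mathbb P(\Delta^*>z)\le2^N(C/z^2)^{\alpha'N}\le z^{-\alpha'N}\quad\text{for }z\ge z_0,
$$
if $z_0\ge2$ is fixed large enough. Integrating the two tail bounds proves (5.7).

*(ii) Expansion of the cost.* We parametrize the controls of agent 1 by $\theta\in\mathcal U^{[N]}$, through
$$
dx_t=\big(\theta_t-V_y(t,x_t-\bar q)\big)dt+\sigma dw_t^1,\qquad x_0=\xi^1 .
$$
This is a bijection of $\mathcal U^{[N]}$, because $V_y$ is Lipschitz. The control $\bar u^1$ corresponds to $0$, and $u^1$ corresponds to $\theta^1$. Let
$$
\Psi(x)=g\big(x-\operatorname{med}(L,x,U)\big)-g(x-\bar q),
$$
so that $\Psi'(x)=h(x-\operatorname{med}(L,x,U))-h(x-\bar q)$ and $|\Psi'|\le\Lambda\Delta^*$. By (3.5), the cost of $\theta$ minus the cost of $0$ is
$$
\mathcal J(\theta)=\tfrac12\|\theta\|^2+\mathbb E\big[\Psi(x_T)-\Psi(\bar x_T^1)\big].
$$

The difference $\delta_t=x_t-\bar x_t^1$ solves $\dot\delta_t=\theta_t-\tilde P_t\delta_t$, where $\tilde P_t=\int_0^1V_{yy}(t,\bar y_t^1+z\delta_t)dz\in[0,\Lambda]$. Therefore $\sup_t|\delta_t|\le\int_0^T|\theta_t|dt$, and
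$$
\mathcal J(\theta)=\tfrac12\|\theta\|^2+\mathbb E\int_0^T\theta_t\,e^{-\int_t^T\tilde P}\,G\,dt,\qquad G=\int_0^1\Psi'(\bar x_T^1+z\delta_T)\,dz .\tag{5.8}
$$
In particular, $\mathcal J(\theta)\ge\frac12\|\theta\|^2-\Lambda\sqrt T\|\Delta^*\|_2\|\theta\|$. As $\mathcal J(0)=0$, the infimum of $\mathcal J$ may be taken over a ball of radius $\mathcal O(N^{-1/2})$. We enlarge this ball so that it contains $\theta^1$ and the process $\theta^\circ_t:=P_t\Delta_t$.

Take any sequence of controls $\theta$ in these balls. Then $\sup_t|\delta_t|\to0$ and $\int_0^T|\tilde P_t-P_t|dt\to0$ in probability. In $G$, both arguments of $h$ lie within $|\delta_T|+\Delta^*$ of $\bar y_T^1$, which is a.s. a continuity point of $h'$. With (5.6) and (5.7), this gives
$$
\sqrt N\,\sup_t\Big|e^{-\int_t^T\tilde P}G+e^{-\int_t^TP}P_T\Delta\Big|\longrightarrow0\quad\text{in probability}.
$$
This variable is dominated by $\Lambda\sqrt N(\Delta^*+|\Delta|)$. By (5.7), the convergence holds in $L^2$.

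The process $P$ depends only on $(\xi^1,w^1)$, while $\Delta$ depends only on the data of the other agents. Lemma 3.3(b) thus gives $\mathbb E_t[e^{-\int_t^TP}P_T\Delta]=\theta_t^\circ$. By (5.8) and the Cauchy–Schwarz inequality,
$$
\mathcal J(\theta)=\tfrac12\|\theta-\theta^\circ\|^2-\tfrac12\|\theta^\circ\|^2+o(1/N).
$$
Since the sequence was arbitrary, the remainder is uniform over the ball.

*(iii) Evaluation of the error.* It follows that
$$
\epsilon_1(u)=\mathcal J(\theta^1)-\inf\mathcal J=\tfrac12\|\theta^1-\theta^\circ\|^2+o(1/N).
$$
The profile is decentralized, so $(\theta_t^1,P_t)$ is independent of $\Delta_t$. Hence
$$
\|\theta^1-\theta^\circ\|^2=\big\|\theta^1-\mathbb E[\Delta]P\big\|^2+\int_0^T\mathbb E[P_t^2]\operatorname{Var}(\Delta_t)\,dt .
$$
Finally, $\mathbf 1_{\{x_T^j\le\bar q\}}-\mathbf 1_{\{\bar x_T^j\le\bar q\}}\to0$ in $L^2$, uniformly in $j$. By independence,
$$
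N\operatorname{Var}(\Delta_t)=\frac1{Np^2}\sum_{j\ge2}\operatorname{Var}\big(\mathbb E_t\mathbf 1_{\{x_T^j\le\bar q\}}\big)\longrightarrow\frac{v(t)}{p^2}
$$
uniformly in $t$. This proves (5.5). ∎

## 6. Application to Early-Stage Venture Investments

In [4], the states are market values of start-ups, and the cutoff determines which of them receive further funding. We now make our results explicit for the two formulations. To return to the units of [4], take $\Lambda=b^2\lambda/r$, add $\int_0^T\gamma_tdt$ to the cutoffs, and multiply the Nash errors by $r/b^2$. Below, $\Phi$ is the standard normal distribution function and $\mathcal X_\alpha=\Phi^{-1}(\alpha)$.

### 6.1. Threshold-Based Formulation

With $\tau=T-t$, completing the square gives
$$
\psi(t,y)=\psi_-(t,y)+\Phi\Big(\frac y{\sigma\sqrt\tau}\Big),\qquad
\psi_-(t,y)=\sqrt{a_t}\,e^{-\Lambda a_ty^2/(2\sigma^2)}\,\Phi\Big(-\frac{y\sqrt{a_t}}{\sigma\sqrt\tau}\Big),
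$$
and $\Pi=\psi_-/\psi$. The equilibrium effort $\sigma^2\partial_y\log\psi(t,\bar x_t-\bar q)$ is thus in closed form, up to the scalar equation (3.4). We can also prove an ordering that was observed numerically in [4].

**Proposition 6.1.** *For the same parameters and initial law, the threshold-based equilibrium cutoff is strictly larger than the target-based one.*

*Proof.* The two penalties agree on $(-\infty,0]$, and the threshold-based one is strictly smaller on $(0,\infty)$. So $\Pi(0,y)$ has the same numerator in both cases and a strictly larger denominator in the threshold-based case. By (3.2), $q\mapsto\mathbb E\Pi(0,\xi-q)$ is strictly increasing. The claim follows from (3.4). ∎

### 6.2. Target-Based Formulation

Let $\xi\sim\mathcal N(m_0,\nu^2)$. Here $V_y=\Lambda a_ty$, so $P_t=\Lambda a_t$ and $s(t)=pa_t$. The variable $\bar y_T=a_0\bar y_0+\sigma\int_0^Ta_tdw_t$ is Gaussian, with variance $\omega^2=a_0^2\nu^2+\sigma^2Ta_0$. Hence
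$$
\bar q=m_0+\mathcal X_\alpha\sqrt{\nu^2+\sigma^2T(1+\Lambda T)},\qquad p^{-2}=2\pi\omega^2e^{\mathcal X_\alpha^2}.
$$
Two copies of $\bar y_T$ that are conditionally independent given the path up to time $t$ have correlation $\varrho_t=1-\sigma^2(T-t)a_t/\omega^2$. Thus $v(t)=\Phi_2(\mathcal X_\alpha,\mathcal X_\alpha;\varrho_t)-\alpha^2$, where $\Phi_2$ is the standard bivariate normal distribution function. The constants of Theorems 5.2 and 4.2 become
$$
\kappa=\frac{\Lambda^2}{2p^2}\int_0^Ta_t^2\,v(t)\,dt,\qquad
\Sigma^2=\frac1{p^2}\Big(\frac{v(0)}{a_0^2}+\int_0^T\frac{v'(t)}{a_t^2}\,dt\Big).
$$
In the exact equilibrium, start-ups react to news about the cutoff, and their reactions move the cutoff further. News arriving at time $t$ is amplified by the factor $1/a_t=1+\Lambda(T-t)$. A simulation based on the mean-field strategies therefore understates the spread of the funding cutoff for large $N$. By Theorem 4.2, the same is true in the threshold-based formulation.

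## 7. Discussion and Concluding Remarks

For both formulations of [4], the limiting game and every finite game are well posed. The Nash error of the mean-field strategies is $\kappa/N+o(1/N)$, and all approximate equilibria lie near these strategies. The proof of Theorem 5.2 shows where this error comes from. A fully informed agent forecasts the displacement $\Delta_t$ of the cutoff and adds the effort $P_t\Delta_t$. A decentralized agent can reproduce only the mean of that forecast.

Our results concern open-loop strategies, a fixed level $\alpha\in(0,1)$, and convex penalties with a Lipschitz derivative. The contraction factor $\rho$ tends to one as $\Lambda\to\infty$, so kinked penalties and lump-sum prizes are not covered. Closed-loop equilibria, in which the other agents react to a deviation, would also need a different argument.
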